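# A Short Proof of the Redundancy Bound for Individual Sequences

Claude

*Autonomous unpublished manuscript*

***Abstract*— Weinberger, Merhav, and Feder showed that, for most sequences of most types, any sequential probability assignment loses essentially $(K/2)\log n$ bits to the best assignment based on a given finite-state machine with $K$ free parameters. A short, self-contained proof of this theorem is presented. Both required estimates on the number of types follow from one observation: the count vectors of a $k$-state machine occupy at most $k$ cosets of the space spanned by its loops. The size of a type is bounded by a classical rearrangement argument. Whittle's formula, the analysis of its cofactor, and a counting lemma left unproved in the original paper are not used. The proof also gives a bound for every sequence length, with an explicit rate.**

***Index Terms*—Universal coding, individual sequences, finite-state machines, method of types, minimum description length.**

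## I. Introduction

Compression and gambling both reduce to assigning probabilities to data that arrive one symbol at a time. A scheme $\mathcal M$ that has seen $x_1^i=x_1\cdots x_i$ announces a distribution $p(\cdot|x_1^i)$ for the next symbol, and thereby gives the whole sequence the probability

$$P_{\mathcal M}(x_1^n)=\prod_{i=0}^{n-1}p(x_{i+1}|x_1^i). \tag{1}$$

When nothing is assumed about the origin of the data, the scheme is judged by its *regret*. This is the excess of the code length $-\log P_{\mathcal M}(x_1^n)$ over that of the best model in a reference family, chosen in hindsight.

For regular families with $K$ parameters, the price of not knowing the model is about $(K/2)\log n$. Rissanen [9] proved this in expectation for most sources, and Shtar'kov [10] treated the worst sequence. Weinberger, Merhav, and Feder [12, Theorem 1] proved that, relative to a finite-state machine (FSM), the price is paid by *most sequences of most types*. Their theorem gives the minimum description length principle a deterministic converse, and it remains in use (see, e.g., [8]). It is the subject of this paper. The accompanying achievability result [12, Theorem 2] already has a brief proof and is not revisited.

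The plan of [12] is simple: there are many types, most of them are large, and a scheme has only one unit of probability to distribute. The difficulty lies in the estimates. The lower bound on the number of types is credited there to N. Alon and stated without proof. The size of a type is obtained from Whittle's formula [13], whose cofactor is controlled by a nonsingularity criterion and a compactness argument. A further graph-theoretic argument shows that the types escaping this control are few.

We keep the plan and replace the estimates. One dimension count shows both that the types are many and that those with a small positive count are few. For the other types, the last-exit construction of van Aardenne-Ehrenfest and de Bruijn [1], proved here in the form needed, exhibits enough sequences directly. Only elementary linear algebra and the inequality $n!\le e\sqrt n\,(n/e)^n$ are taken for granted.

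Section II states the theorem, derives it from two lemmas, and compares the argument with earlier work. Section III extends it to other models. The lemmas are proved in Appendices A and B.

## II. Problem Formulation and the Lower Bound

Let $A$ be an alphabet of $\alpha$ letters. An FSM $F=(S,k,f,z_0)$ has a set $S$ of $k$ states, an initial state $z_0$, and a next-state function $f:S\times A\to S$. Its graph has an edge $(z,a)$ from $z$ to $f(z,a)$ for each $z\in S$ and $a\in A$. A word $u$ of any length, possibly zero, drives $F$ through the states $z_i=f(z_{i-1},u_i)$. Its *count vector* $\mu_u\in\mathbb R^{S\times A}$ is given by

$$\mu_u(za)\triangleq|\{i: z_{i-1}=z,\ u_i=a\}|, \tag{2}$$

and we put $\mu_u(z)\triangleq\sum_a\mu_u(za)$.

An *FS-type*, or simply a type, is an equivalence class of sequences in $A^n$ having the same count vector. Let $N$ be the number of types. If $x$ belongs to a type $T$ with count vector $\mu$, the largest probability that a model based on $F$ gives to $x$ is

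$$2^{-n\hat H(x|F)}=\prod_{z\in S}\prod_{a\in A}\left(\frac{\mu(za)}{\mu(z)}\right)^{\mu(za)}, \tag{3}$$

where factors with exponent zero equal one. Here $\hat H(x|F)$ is the empirical conditional entropy, which we also write as $\hat H(T|F)$. Logarithms are to the base 2. All that is used about a scheme $\mathcal M$ is that $P_{\mathcal M}$ is a probability distribution on $A^n$, so the scheme may depend on $n$.

*Theorem 1:* Let $F$ have a strongly connected graph, and let $K\triangleq k(\alpha-1)$. Given a scheme $\mathcal M$, a length $n\ge1$, a real number $t$, and $\rho>0$, call a type $T$ *exceptional* if more than $\rho|T|$ of its sequences satisfy

$$-\log P_{\mathcal M}(x)<n\hat H(x|F)+\frac K2\log n-t. \tag{4}$$

Then the number $N_{\mathcal M}$ of exceptional types obeys

$$\frac{N_{\mathcal M}}{N}\le C\,(\rho2^t)^{-1/k}, \tag{5}$$

where $C$ depends only on $F$. In particular, for fixed $\varepsilon>0$, the choice $t=\varepsilon\log n$, $\rho=n^{-\varepsilon/3}$ gives

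$$\frac{N_{\mathcal M}}{N}\le C\,n^{-2\varepsilon/(3k)}\longrightarrow0. \tag{6}$$

With this last choice, the exceptional types are exactly those defined by [12, eqs. (23) and (24)]. Thus (6) is Theorem 1 of [12], together with a rate that is uniform over all schemes.

For $\delta>0$, call a type *$\delta$-thin* if $1\le\mu(za)\le\delta n$ for some edge $(z,a)$. The proof uses the following two lemmas, in which $F$ is as in Theorem 1 and $\alpha\ge2$.

*Lemma 1:* There is a constant $C_0\ge1$, depending only on $F$, such that for all $n\ge1$ and $\delta>0$, we have $n^K\le C_0N$, and at most $C_0\delta N$ types are $\delta$-thin.

*Lemma 2:* If $0<\delta\le1$ and $T$ is not $\delta$-thin, then

$$|T|\,2^{-n\hat H(T|F)}\ge\delta^{k-1}(9n)^{-K/2}. \tag{7}$$

*Proof of Theorem 1:* Put $\delta=(\rho2^t)^{-1/k}$. We may assume $\delta\le1$, since otherwise (5) holds for any $C\ge1$. If $\alpha=1$, the single type is exceptional only when $t<0$ and $\rho<1$, which $\delta\le1$ excludes. So let $\alpha\ge2$.

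If $T$ is exceptional and not $\delta$-thin, then by (4) and (7),

$$P_{\mathcal M}(T)>\rho2^t\,n^{-K/2}\,|T|\,2^{-n\hat H(T|F)}\ge\frac1{\delta(3n)^K}. \tag{8}$$

The types are disjoint, so there are at most $\delta(3n)^K\le3^KC_0\delta N$ such types. Adding the $\delta$-thin ones gives $N_{\mathcal M}\le(3^K+1)C_0\delta N$. Q.E.D.

Theorem 1 allows the slack $\varepsilon\log n$ to be replaced by any $t_n\to\infty$, on taking $\rho=2^{-t_n/2}$. The Krichevsky–Trofimov assignment, applied at each state, has regret at most $(K/2)\log n+O(1)$ for every sequence [6], [12, eq. (53)]. Hence no scheme improves on it by more than $t_n$ bits, except on a vanishing fraction of the sequences in all but a vanishing fraction of the types.

*Comparison with earlier work:* The final step (8) is the argument of [12, Lemma 1], and setting aside types with small counts is also an idea of [12]. We know of no other published proof of the theorem for general FSM's, but each of the two estimates has its own literature.

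Lemma 1 replaces Lemmas 2 and 4 of [12], that is, Alon's bound and Appendix B of that paper. More detailed enumerations were later given by Jacquet, Knessl, and Szpankowski [5] for Markov types, through balanced matrices and linear Diophantine equations, and by Martín, Seroussi, and Weinberger [7] for context trees. Our proof never decides which integer vectors are types, and it needs no spanning tree or solution of the flow equations. The space it uses is the classical cycle space of the graph [2], but even the exact dimension of that space is unnecessary, because it cancels when the thin types are compared with all types. We claim no priority for producing many types by concatenating loops, which may well be part of Alon's argument.

Lemma 2 replaces Lemmas 3 and A.1 of [12]. Fixing the last exit from each state and permuting the other exits is the idea behind the BEST theorem [1], which Dawson and Good [4] applied to Markov chains. Related bounds for Markov types appear in Davisson, Longo, and Sgarro [3] and in the exposition [11]. Those bounds are designed for exponents and give away powers of $n$, which cannot be afforded here. Retaining the frequency of each last exit limits the loss to $\delta^{k-1}$. Since one choice of last exits suffices, neither an exact enumeration nor the matrix-tree theorem is needed.

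## III. Extension to Other Models

Two variants mentioned in [12] follow in the same way.

a) *State-dependent alphabets:* Suppose that only the letters of a nonempty set $A_z\subseteq A$ are allowed at state $z$, and that the resulting graph is strongly connected, with $E=\sum_z|A_z|$ edges. Then Theorem 1 holds for the types of allowed sequences, with $K=E-k$.

To see this, replace $k\alpha$ by $E$ in Appendix A, and $\alpha-1$ by $|A_z|-1$ at state $z$ in Appendix B. The only step that can fail is the independence of the two linear forms in Appendix A. If it fails for an edge $(z,a)$, then every loop spends the same fraction $\beta>0$ of its steps on that edge. Completing an $n$-sequence to a loop shows that $\mu(za)\ge\beta n-k$. Therefore $1\le\mu(za)\le\delta n$ forces $\beta\le(k+1)\delta$. Such an edge makes either no types thin, or at most $N\le(k+1)\delta N/\beta$ of them, so Lemma 1 holds with a larger constant.

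b) *Block models:* For memoryless models on blocks of length $l$, with $l$ dividing $n$, apply Theorem 1 with one state, alphabet $A^l$, and length $n/l$. The regret threshold in (4) becomes $\frac12(\alpha^l-1)\log(n/l)-t$, and the fraction of exceptional types is at most $C/(\rho2^t)$.

## Appendix A
## Proof of Lemma 1

Call a word a *loop* if it leads from $z_0$ back to $z_0$. If $c$ is a loop, then $\mu_{cu}=\mu_c+\mu_u$ for every word $u$. Let $V$ be the real span of the count vectors of loops, and let $D=\dim V$. For each state $s$, fix a word $q_s$ of length less than $k$ that leads from $s$ to $z_0$.

If two words $u$ and $w$ end in the same state $s$, then

$$\mu_u-\mu_w=\mu_{uq_s}-\mu_{wq_s}\in V. \tag{A.1}$$

Thus *all count vectors lie in at most $k$ cosets of $V$, one of which is $V$ itself.* The count vectors also span $\mathbb R^{S\times A}$, because $\mu_{ua}-\mu_u$ is the unit vector at $(z,a)$ whenever $u$ ends in $z$. So the quotient $\mathbb R^{S\times A}/V$ has dimension at most $k-1$, and

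$$D\ge k\alpha-(k-1)=K+1. \tag{A.2}$$

Choose loops $c_1,\ldots,c_D$ whose count vectors form a basis of $V$, and let $L$ be their total length. The loops $c_1^{j_1}\cdots c_D^{j_D}$, with integers $0\le j_i\le n/L$, have distinct count vectors and length at most $n$. There are at least $(n/L)^D$ of them, and at least a fraction $1/(n+1)$ share one length. Extending these to length $n$ by a common suffix gives distinct types, so

$$N\ge\frac{n^{D-1}}{2L^D}\ge\frac{n^K}{2L^D}. \tag{A.3}$$

Now fix an edge $(z,a)$, and consider two linear forms on vectors $v$: the entry $v(za)$, and the sum $\ell(v)$ of all entries. They are linearly independent on $V$. Indeed, the first is nonzero on $V$, since some loop uses the edge. The second is not a multiple of it: as $\alpha\ge2$, a word can avoid the edge for any number of steps and then return by some $q_s$, which gives arbitrarily long loops using the edge fewer than $k$ times.

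In each coset of $V$, the equations $\ell(v)=n$ and $v(za)=m$ therefore define an affine space of dimension $D-2$. Its points are determined by some $D-2$ of their coordinates, so at most $(n+1)^{D-2}$ of them have all entries in $\{0,\ldots,n\}$. Sum over the cosets, the edges, and the integers $1\le m\le\delta n$. By the first inequality in (A.3), the number of $\delta$-thin types is at most

$$k\cdot k\alpha\cdot\delta n\cdot(2n)^{D-2}\le k^2\alpha(2L)^D\,\delta N. \tag{A.4}$$

Both claims hold with $C_0=k^2\alpha(2L)^D$. Q.E.D.

## Appendix B
## Proof of Lemma 2

Fix $x\in T$, with states $z_0,\ldots,z_n$ and count vector $\mu$, and append a stop mark $x_{n+1}=\star$. For each state $s$, list in order the entries $x_{i+1}$, $0\le i\le n$, for which $z_i=s$. Say that a letter $a$ in the list of $z$ *points to* $f(z,a)$. Counting the visits of $x$ to $s$ gives

$$\#\{\text{entries in the list of }s\}=\#\{\text{entries pointing to }s\}+\mathbf 1\{s=z_0\}. \tag{B.1}$$

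Rearrange each nonempty list in any way that keeps its last entry in place. Starting at $z_0$, repeatedly remove the first remaining entry in the list of the current state and move to the state it points to, halting when $\star$ is removed. By (B.1), the run never arrives at an empty list, so it does end by removing $\star$. The removed entries then satisfy (B.1) as well. Subtracting, the number of entries left in the list of $s$ equals the number of entries left that point to $s$.

We claim that nothing is left. Otherwise, take the largest $i$ for which the list of $z_i$ is still nonempty. This is the last visit of $x$ to $z_i$, so $x_{i+1}$ is the last entry of that list and has not been removed. Hence it is not $\star$, and it points to $z_{i+1}$. The list of $z_{i+1}$ is then nonempty too, contrary to the choice of $i$.

The letters removed thus form a sequence in $T$ whose lists are the rearranged ones. In particular, distinct rearrangements give distinct sequences.

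Let $M_z=\mu(z)!/\prod_a\mu(za)!$. If $z=z_n$, or if the list of $z$ is empty, that list has $M_z$ rearrangements. Otherwise it ends in a letter $a$ and has $M_z\,\mu(za)/\mu(z)$ of them. In this case $\mu(za)\ge1$, and since $T$ is not $\delta$-thin, $\mu(za)>\delta n\ge\delta\mu(z)$. Therefore

$$|T|\ge\delta^{k-1}\prod_{z\in S}M_z. \tag{B.2}$$

Finally, let $g(m)=(m/e)^m/m!$, with $g(0)=1$. This sequence decreases, since $g(1)=1/e$ and $g(m+1)/g(m)=(1+1/m)^m/e<1$ for $m\ge1$. Stirling's inequality gives $g(n)\ge(9n)^{-1/2}$. By (3) and (B.2),

$$|T|\,2^{-n\hat H(T|F)}\ge\delta^{k-1}\prod_{z\in S}\frac{\prod_{a\in A}g(\mu(za))}{g(\mu(z))}. \tag{B.3}$$

For each $z$, one factor of the numerator is at least the denominator, and each of the other $\alpha-1$ factors is at least $g(n)$. The right-hand side is thus at least $\delta^{k-1}g(n)^K\ge\delta^{k-1}(9n)^{-K/2}$. Q.E.D.
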